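\documentclass[pra,aps,twocolumn,a4paper]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem,hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\mathds{1}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Joint Testing under Quantum Lorenz Curves: Universality and coNP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lorenz curve of a pair of quantum states describes what a binary test can achieve. Buscemi and Gour showed that it decides the existence of test-and-prepare channels, and that two curves can be compared through one-parameter families of inequalities. Here we show that both features are lost when measurements may have arbitrarily many outcomes. Take the $r$ vertices of the Lorenz curve of two strictly positive distributions, and any family of sets of vertices that contains the singletons and is closed under taking subsets. We construct two quantum states, of dimension at most exponential in $r$, for which a single measurement attains a set of vertices exactly when that set belongs to the family. We then prove that it is coNP-hard to decide, to inverse-polynomial accuracy, whether one pair of states can reproduce the statistics of every measurement on another pair. This holds even if the Lorenz curves are known to be ordered and the pairs share the same reference state.
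\end{abstract}

\maketitle

\section{Introduction}

A pair of probability distributions is described, for all statistical purposes, by one concave curve. This relative Lorenz curve bounds the region of error probabilities achievable in hypothesis testing, and Blackwell's theorem states that one pair can be processed into another exactly when the two curves are ordered~\cite{blackwell,torgersen}. Majorization and thermomajorization are special cases~\cite{renes}. Behind this simplicity lies the fact that classical tests do not compete: one observation can be used to run all of them.

Buscemi and Gour~\cite{bg} developed the corresponding theory for pairs of density matrices. They expressed the ordering of quantum Lorenz curves through one-parameter families of trace norms, Hilbert $\alpha$-divergences, or hypothesis testing relative entropies (their Theorem~2). They also proved that a test-and-prepare channel between two pairs exists if and only if one explicit point lies in the testing region of the initial pair (their Theorem~4). The same curves now appear in coherent thermodynamics~\cite{lipka} and in the study of quantum divergences~\cite{gour,hmt}.

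Both theorems concern measurements with two outcomes, and it is natural to ask how much of them survives for general measurements. Some obstructions are known. Ordered curves imply the existence of a channel between qubit pairs~\cite{au}, but not in general~\cite{jencova,matsumoto-ex}. The work closest to ours is that of Jen\v{c}ov\'a~\cite[Theorem~6]{jencova}. She proved that binary tests suffice to decide whether a given pair is more informative than an arbitrary second pair exactly when the given states commute. For a noncommuting pair, her proof finds two points of the Lorenz curve that no single measurement attains. These results leave room for a modest repair of the theory, for instance by conditions on a few points at a time, or by a larger but still tractable family of inequalities.

In this paper we rule out the first repair, and also the second unless $\mathrm{P}=\mathrm{NP}$. We first show that, when the dimension is unrestricted, every conceivable pattern of jointly attainable points occurs, on the vertices of any prescribed Lorenz curve of two strictly positive distributions. This is an analogue of the theorem of Kunjwal, Heunen, and Fritz~\cite{khf}, who realized every joint measurability structure with suitably chosen measurements. Their notion of compatibility requires the correct statistics on all states. Ours requires them on two states only, in the spirit of Ref.~\cite{few}, so that incompatibility is a much stronger demand.

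As applications, we encode approximate semidefinite feasibility into the conversion of a quantum pair to a fixed commuting pair, and we prove that comparing two pairs with respect to all measurements is coNP-hard at inverse-polynomial accuracy. For families of states that span the whole matrix space, this comparison amounts to testing the positivity of a linear map~\cite{buscemi}, a problem known to be hard in general~\cite{gurvits}. Such families have at least $n^2$ members in dimension $n$, whereas we use two. All our results rest on one construction, which stores an arbitrary list of Hermitian matrices in a single pair of states.

\section{Jointly attainable points}\label{sec:def}

All Hilbert spaces are finite-dimensional, and all measurements (POVMs) have finitely many outcomes. We write $M(\rho)$ for the distribution $(\Tr[M_z\rho])_z$, $X_+$ for the positive part of $X$, and $[r]=\{1,\dots,r\}$. Following Ref.~\cite{bg}, the \emph{testing region} of two density matrices is
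\[
\cT(\rho_1,\rho_2)=\{(\Tr[E\rho_2],\Tr[E\rho_1]):0\le E\le\id\},
\]
and the Lorenz curve is its upper boundary. Distributions are identified with diagonal density matrices.

\begin{definition}
A set of points is \emph{jointly attainable} for $(\rho_1,\rho_2)$ if it is contained in $\cT(M(\rho_1),M(\rho_2))$ for some measurement $M$.
\end{definition}

A single point is attainable exactly when it lies in $\cT(\rho_1,\rho_2)$. If the states commute, the whole region is jointly attainable.

Throughout, $(p,q)$ denotes a pair of strictly positive distributions on $\{0,\dots,r\}$, with $r\ge2$, whose ratios $s_j=p_j/q_j$ satisfy $s_0<\dots<s_r$. Apart from its endpoints, the Lorenz curve of $(p,q)$ has the vertices
\begin{equation}\label{eq:vertices}
\xi_i=(x_i,y_i)=\Big(\sum_{j\ge i}q_j,\sum_{j\ge i}p_j\Big),\qquad i\in[r].
\end{equation}
For $F\subseteq[r]$, let $(p^F,q^F)$ be obtained by merging the letters $i-1$ and $i$ whenever $i\notin F$. Its Lorenz curve has the vertices $\xi_F=\{\xi_i:i\in F\}$. Blackwell's theorem~\cite{blackwell} says that a stochastic matrix maps one pair of distributions to another if and only if the testing region of the first contains that of the second. Hence $\xi_F$ is jointly attainable if and only if some channel maps $(\rho_1,\rho_2)$ to $(p^F,q^F)$. The case $|F|=1$ is that of test-and-prepare channels.

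\begin{definition}
We write $(\rho_1,\rho_2)\succ_k(\rho_1',\rho_2')$ if, for every $k$-outcome measurement $M'$, there is a measurement $M$ with $M(\rho_1)=M'(\rho_1')$ and $M(\rho_2)=M'(\rho_2')$. We write $\succ_\infty$ if this holds for all $k$.
\end{definition}

The relation $\succ_2$ is the quantum relative majorization of Ref.~\cite{bg}. The relations $\succ_k$ and $\succ_\infty$ express the existence of a $k$-statistical morphism and of a statistical morphism, respectively~\cite{buscemi,matsumoto-rand,jencova}.

We call a sequence of effects a \emph{chain} if
\[
\id\ge E_1\ge\dots\ge E_r\ge0 .
\]
Chains and measurements are related in two ways. First, a chain defines the measurement
\begin{equation}\label{eq:diff}
(\id-E_1,\;E_1-E_2,\;\dots,\;E_{r-1}-E_r,\;E_r),
\end{equation}
from which each $E_i$ is recovered by grouping outcomes. Second, let $A,B\ge0$ and $t_1<\dots<t_r$. For any measurement $M$, the likelihood-ratio tests
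\begin{equation}\label{eq:np}
E_i=\sum_{z:\;\Tr[M_z(A-t_iB)]>0}M_z
\end{equation}
form a chain, and $E_i$ maximizes $\Tr[E(A-t_iB)]$ among the effects obtained by postprocessing $M$.

\section{Encoding many matrices in one pair}

The matrices $A-t_iB$ lie on a line and decrease with $i$, so one might expect the optimization over chains to be very special. The next theorem shows that, up to additive constants and a small error, it is completely general. If $E$ acts on $\mathbb{C}^r\otimes\mathbb{C}^d$ and $x\in\mathbb{C}^r$, we write $E[x]=(\langle x|\otimes\id)E(|x\rangle\otimes\id)$, a $d\times d$ matrix.

\begin{theorem}\label{th:enc}
Let $r\ge2$, $0<t_0<\dots<t_{r+1}$, and $\eta>0$, and let $V_1,\dots,V_r$ be Hermitian matrices on $\mathbb{C}^d$. There exist positive definite matrices $A,B$ on $\mathbb{C}^r\otimes\mathbb{C}^d$ with $t_0B\le A\le t_{r+1}B$, a unit vector $e_0\in\mathbb{C}^r$, and real numbers $c_1,\dots,c_r$, such that:
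\begin{enumerate}[label=\roman*)]
\item for every effect $E$ and every $i\in[r]$,
\[
\Tr[E(A-t_iB)]\le c_i+\Tr\big[V_i\,E[e_0]\big]+\eta;
\]
\item for every chain $(Y_i)$ on $\mathbb{C}^d$ there is a chain $(E_i)$ such that, for every $i\in[r]$,
\[
\Tr[E_i(A-t_iB)]\ge c_i+\Tr[V_iY_i]-\eta.
\]
\end{enumerate}
If the $V_i$ are real, then so are $A$ and $B$.
\end{theorem}

\begin{remark}
In the construction, the dominant part of $A-t_iB$ has a $d$-dimensional kernel, and a good test has freedom only on that kernel. The $r$ kernels are linearly independent but almost parallel. All the tests therefore compete for what is nearly one copy of $\mathbb{C}^d$, while each is scored by its own matrix $V_i$.
\end{remark}

\begin{proof}
Let $v>0$ bound the operator norms of the $V_i$, and let $g=\min_j(t_{j+1}-t_j)$. Choose $\epsilon\in(0,1)$ and then $\Lambda$ so that
\begin{equation}\label{eq:param}
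rdv\epsilon^2\le\eta,\qquad
\Lambda g\ge\max\Big\{\frac{2v}{\epsilon^2},\frac{9v^2rd}{2\eta\epsilon^4}\Big\}.
\end{equation}
Let $e_0,\dots,e_{r-1}$ be the standard basis of $\mathbb{C}^r$, put $e_r=0$, and define
\[
\phi_1=e_1+\epsilon e_0,\qquad \phi_j=e_j-e_{j-1}\quad(2\le j\le r).
\]
These vectors satisfy
\begin{equation}\label{eq:tele}
\sum_{j=1}^r\phi_j=\epsilon e_0,\qquad\sum_{j>i}\phi_j=-e_i\quad(i\in[r]),
\end{equation}
so they form a basis. Set
\begin{equation}\label{eq:AB}
\begin{split}
A&=\sum_{j=1}^r\proj{\phi_j}\otimes(\Lambda t_j\id+\epsilon^{-2}V_j),\\
B&=\sum_{j=1}^r\proj{\phi_j}\otimes\Lambda\id .
\end{split}
\end{equation}
Then $B>0$. Since $\epsilon^{-2}\|V_j\|\le\Lambda g/2$, we also have $t_0B\le A\le t_{r+1}B$.

Fix $i\in[r]$ and put $R_j=\Lambda(t_j-t_i)\id+\epsilon^{-2}V_j$, so that
\begin{equation}\label{eq:expand}
\Tr[E(A-t_iB)]=\sum_{j=1}^r\Tr\big[R_j\,E[\phi_j]\big].
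\end{equation}
Here $R_j\ge\frac12\Lambda g\id$ for $j>i$, and $R_j\le-\frac12\Lambda g\id$ for $j<i$. We define
\[
c_i=\sum_{j>i}\|\phi_j\|^2\Tr R_j+\epsilon^{-2}\|e_i\|^2\Tr V_i .
\]

To prove (i), let $D_j=\Tr\,(\id-E)[\phi_j]$ for $j>i$, let $D_j=\Tr E[\phi_j]$ for $j<i$, and let $D=\sum_{j\ne i}D_j$. The terms with $j\ne i$ in Eq.~\eqref{eq:expand} add up to at most
\begin{equation}\label{eq:others}
\sum_{j>i}\|\phi_j\|^2\Tr R_j-\tfrac12\Lambda gD .
\end{equation}
For the remaining term, we regard each $x\in\mathbb{C}^r$ as the map $|x\rangle\otimes\id$ from $\mathbb{C}^d$ to $\mathbb{C}^r\otimes\mathbb{C}^d$. Equation~\eqref{eq:tele} gives
\begin{equation}\label{eq:Ephi}
E\phi_i=\epsilon Ee_0+e_i+X,
\end{equation}
where
\[
X=\sum_{j>i}(\id-E)\phi_j-\sum_{j<i}E\phi_j .
\]
Because $E^2\le E$ and $(\id-E)^2\le\id-E$, the Hilbert--Schmidt norm of $X$ obeys
\[
\|X\|_2\le\sum_{j\ne i}\sqrt{D_j}\le\sqrt{rD}.
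\]
Multiplying Eq.~\eqref{eq:Ephi} by $e_0^\dagger$ and taking the adjoint yields $\phi_i^\dagger Ee_0=\epsilon E[e_0]+X^\dagger e_0$. Multiplying it by $\phi_i^\dagger$, and using $\langle\phi_i|e_i\rangle=\|e_i\|^2$, then yields
\[
E[\phi_i]=\epsilon^2E[e_0]+\|e_i\|^2\id+\epsilon X^\dagger e_0+\phi_i^\dagger X .
\]
Now $R_i=\epsilon^{-2}V_i$, $\|V_i\|_2\le v\sqrt d$, and $\epsilon+\|\phi_i\|\le3$. The Cauchy--Schwarz inequality and the bound~\eqref{eq:others} therefore give
\begin{multline*}
\Tr[E(A-t_iB)]-c_i-\Tr\big[V_i\,E[e_0]\big]\\
\le\frac{3v\sqrt{rdD}}{\epsilon^2}-\frac{\Lambda gD}{2}
\le\frac{9v^2rd}{2\Lambda g\epsilon^4}\le\eta,
\end{multline*}
where the second step maximizes over $D\ge0$.

To prove (ii), define
\[
k_i=e_0-\epsilon\sum_{1\le j<i}e_j,\qquad P_i=\sum_{j=i}^{r-1}\proj{e_j},
\]
and
\[
E_i=P_i\otimes\id+(1-\epsilon^2)^{i-1}\proj{k_i}\otimes Y_i .
\]
We have $E_1\le\id$ and $E_r\ge0$. For $i<r$, the relation $k_{i+1}=k_i-\epsilon e_i$ and the scalar inequality $|a-\epsilon b|^2\le(1+\epsilon^2)(|a|^2+|b|^2)$ imply
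\[
(1-\epsilon^2)\proj{k_{i+1}}\le\proj{k_i}+\proj{e_i}.
\]
Together with $0\le Y_{i+1}\le Y_i\le\id$ and $P_i=P_{i+1}+\proj{e_i}$, this shows that $E_{i+1}\le E_i$. Thus $(E_i)$ is a chain.

The overlap $\langle k_i|\phi_j\rangle$ equals $\epsilon$ for $j=i$ and vanishes otherwise. The number $\langle\phi_j|P_i|\phi_j\rangle$ equals $\|\phi_j\|^2$ for $j>i$, equals $\|e_i\|^2$ for $j=i$, and vanishes for $j<i$. Equation~\eqref{eq:expand} thus becomes
\[
\Tr[E_i(A-t_iB)]=c_i+(1-\epsilon^2)^{i-1}\Tr[V_iY_i].
\]
Since $|\Tr[V_iY_i]|\le vd$, replacing $(1-\epsilon^2)^{i-1}$ by $1$ changes the right-hand side by at most $rdv\epsilon^2\le\eta$.
\end{proof}

\section{Every pattern of joint attainability occurs}

If $\xi_1,\dots,\xi_r$ lie in a testing region, then the family of jointly attainable subsets contains the singletons and is closed under taking subsets. There is no other constraint.

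\begin{theorem}\label{th:univ}
Let $(p,q)$ and $\xi_1,\dots,\xi_r$ be as in Eq.~\eqref{eq:vertices}. Let $\cK$ be a family of subsets of $[r]$ that contains all singletons and is closed under taking subsets. There exist real full-rank density matrices $\rho_1,\rho_2$ such that, for every $F\subseteq[r]$, the following are equivalent:
\begin{enumerate}[label=\roman*)]
\item $F\in\cK$;
\item $\xi_F$ is jointly attainable for $(\rho_1,\rho_2)$;
\item some channel maps $(\rho_1,\rho_2)$ to $(p^F,q^F)$.
\end{enumerate}
The dimension is at most $r+2+r\sum_G(|G|-1)$, where $G$ runs over the minimal sets outside $\cK$.
\end{theorem}

\begin{remark}
Points on the curve itself usually behave more simply. Suppose that a point maximizes $y-tx$ over $\cT(\rho_1,\rho_2)$ and that $\rho_1-t\rho_2$ is invertible. Then only one effect attains it, and this effect is a projector. Such points are jointly attainable exactly when their projectors commute, which is a pairwise condition. This is the mechanism used in Ref.~\cite{jencova}.
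\end{remark}

\begin{remark}
One special family is easy to realize. Two pure states can be mapped to a pair of distributions exactly when the modulus of their overlap is at most the classical fidelity $\sum_j\sqrt{p_jq_j}$~\cite{cjw}. Merging letters with different ratios increases this fidelity, so a suitable qubit pair realizes the family of all proper subsets of $[r]$. The content of Theorem~\ref{th:univ} is that obstructions of all sizes can be prescribed independently, however they overlap.
\end{remark}

The equivalence of (ii) and (iii) was noted in Section~\ref{sec:def}. The rest of the proof uses two lemmas. The first transfers Theorem~\ref{th:enc} to the prescribed points.

\begin{lemma}\label{lem:points}
Let $V_1,\dots,V_r$ be Hermitian matrices on $\mathbb{C}^d$, let $h_1,\dots,h_r\in\mathbb{R}$, and let $\eta>0$. There exist full-rank density matrices $\rho_1,\rho_2$ of dimension $rd+r+2$, real if the $V_i$ are, such that for every $F\subseteq[r]$:
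\begin{enumerate}[label=\roman*)]
\item if some chain satisfies $\Tr[V_iY_i]\ge h_i+\eta$ for all $i\in F$, then $\xi_F$ is jointly attainable;
\item if $\xi_F$ is jointly attainable, then some chain satisfies $\Tr[V_iY_i]\ge h_i-\eta$ for all $i\in F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $0<t_0<s_0<t_1<\dots<s_r<t_{r+1}$, and take $A,B,c_i$ from Theorem~\ref{th:enc}. For a small $\kappa>0$, we set
\begin{align*}
\rho_1&=\kappa A\oplus\operatorname{diag}(t_0m_0,\dots,t_{r+1}m_{r+1}),\\
\rho_2&=\kappa B\oplus\operatorname{diag}(m_0,\dots,m_{r+1}),
\end{align*}
where the $m_j$ are fixed by $\Tr\rho_1=\Tr\rho_2=1$ and
\begin{equation}\label{eq:masses}
\sum_{j>i}(t_j-t_i)m_j+\kappa(c_i+h_i)=y_i-t_ix_i
\end{equation}
for $i\in[r]$. Equations~\eqref{eq:masses} determine $m_{r+1},\dots,m_2$ in turn, and the two trace conditions then determine $m_1$ and $m_0$. The solution is thus unique and continuous in $\kappa$.

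Since $t_j<s_j<t_{j+1}$, we can write $q_j=\alpha_j+\beta_j$ and $p_j=t_j\alpha_j+t_{j+1}\beta_j$ with $\alpha_j,\beta_j>0$. At $\kappa=0$ the solution is $m_j=\alpha_j+\beta_{j-1}$, where $\beta_{-1}=\alpha_{r+1}=0$. It satisfies $x_i-\sum_{j>i}m_j=\alpha_i\in(0,m_i)$ for $i\in[r]$. We may therefore fix $\kappa>0$ so that all $m_j$ are positive and
\begin{equation}\label{eq:room}
\kappa\Tr B<x_i-\sum_{j>i}m_j<m_i\qquad(i\in[r]).
\end{equation}

Under the hypothesis of (i), Theorem~\ref{th:enc}(ii) provides a chain with $\Tr[E_i(A-t_iB)]\ge c_i+h_i$ for $i\in F$. Let $M$ perform the measurement~\eqref{eq:diff} on the first block and read the letter $j$ on the second. For $i\in F$, consider the postprocessing that accepts $E_i$, accepts all letters $j>i$, and accepts the letter $i$ with some probability. By Eq.~\eqref{eq:room}, this probability can be chosen so that the resulting point has abscissa $x_i$. By Eq.~\eqref{eq:masses}, its ordinate is then at least $y_i$. The region $\cT(M(\rho_1),M(\rho_2))$ is convex and contains $(x_i,x_i)$, and $x_i\le y_i$. It therefore contains $\xi_i$.

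For (ii), let $M$ attain $\xi_F$. Its likelihood-ratio tests~\eqref{eq:np} for $(\rho_1,\rho_2)$ form a chain $(T_i)$ with
\[
\Tr[T_i(\rho_1-t_i\rho_2)]\ge y_i-t_ix_i\qquad(i\in F).
\]
The second block contributes at most $\sum_{j>i}(t_j-t_i)m_j$ to this trace. By Eq.~\eqref{eq:masses}, the compressions $E_i$ of the $T_i$ to the first block satisfy $\Tr[E_i(A-t_iB)]\ge c_i+h_i$ for $i\in F$. By Theorem~\ref{th:enc}(i), the chain $Y_i=E_i[e_0]$ has the required property.
\end{proof}

The second lemma builds a single obstruction. For a chain $Y=(Y_i)$, define the \emph{losses}
\[
\lambda_i(Y)=\Tr(V_i)_+-\Tr[V_iY_i]\ge0 .
\]
As in a span program~\cite{kw}, we use a vector that lies in the span of a set of vectors but is far from the span of each proper subset.

\begin{lemma}\label{lem:gadget}
Let $G\subseteq[r]$ with $|G|\ge2$, and let $\theta>0$. There exist real symmetric matrices $V_1,\dots,V_r$ of size $|G|-1$ such that:
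\begin{enumerate}[label=\roman*)]
\item every chain satisfies $\sum_{i\in G}\lambda_i(Y)\ge1$;
\item for every $j\in G$, some chain satisfies $\lambda_i(Y)\le\theta$ for all $i\ne j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a=\min G$ and $G'=G\setminus\{a\}$. In $\mathbb{R}^{|G|-1}$, choose a unit vector $\psi$ and a basis of unit vectors $(\chi_j)_{j\in G'}$ with $|\langle\psi|\chi_j\rangle|^2\ge1-\theta$. Let $(u_j)_{j\in G'}$ be the dual basis, rescaled so that $\sum_j\proj{u_j}\ge\id$. Put $V_a=-\proj\psi$, put $V_j=\proj{u_j}$ for $j\in G'$, and put $V_i=0$ for $i\notin G$.

Every chain has $\id-Y_j\ge\id-Y_a$ for $j\in G'$. Hence
\begin{align*}
\sum_{i\in G}\lambda_i(Y)&\ge\langle\psi|Y_a|\psi\rangle+\sum_{j\in G'}\langle u_j|(\id-Y_a)|u_j\rangle\\
&\ge\langle\psi|Y_a|\psi\rangle+\Tr[\id-Y_a]\ge1,
\end{align*}
which is (i). For (ii) with $j=a$, take $Y_i=\id$ for all $i$. For $j\in G'$, take $Y_i=\id-\proj{\chi_j}$ for all $i$. Then $\lambda_a\le\theta$, and $\lambda_i=|\langle u_i|\chi_j\rangle|^2=0$ for $i\in G'\setminus\{j\}$.
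\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:univ}]
Let $\nu$ be the number of minimal sets $G\notin\cK$. If $\nu=0$, the pair $(p,q)$ itself works. Otherwise, as in Ref.~\cite{khf}, we take a direct sum over these sets. Apply Lemma~\ref{lem:gadget} to each $G$ with $\theta=1/(4r\nu)$, and let $V_i$ be the direct sum of the resulting matrices. The compression of a chain to a block is a chain, and $\lambda_i$ is the sum of the nonnegative losses on the blocks. Apply Lemma~\ref{lem:points} with
\[
h_i=\Tr(V_i)_+-\frac1{2r},\qquad\eta=\frac1{4r}.
\]

If $F\in\cK$, every $G$ contains an index $j\notin F$. The direct sum of the corresponding chains from Lemma~\ref{lem:gadget}(ii) has $\lambda_i\le\nu\theta=1/(4r)$ for all $i\in F$. By Lemma~\ref{lem:points}(i), $\xi_F$ is jointly attainable.

If $F\notin\cK$, then $F$ contains some $G$. By Lemma~\ref{lem:gadget}(i), every chain has $\lambda_i\ge1/r$ for some $i\in F$. By Lemma~\ref{lem:points}(ii), joint attainability would require a chain with $\lambda_i\le3/(4r)$ for all $i\in F$, so it fails.
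\end{proof}

\section{Applications}

We now draw consequences for two transformation problems: reaching a commuting pair by a channel, and reproducing every measurement on an arbitrary pair.

\subsection{Channels to commuting pairs}

A commuting target with two letters can be reached exactly when its single vertex lies in the initial testing region~\cite{bg}. With more letters, the problem contains approximate semidefinite feasibility, even if the target is fixed in advance.

\begin{theorem}\label{th:sdp}
Fix $(p,q)$ as in Section~\ref{sec:def}, with $r\ge3$. Let $C_2,\dots,C_{r-1}$ be Hermitian matrices on $\mathbb{C}^d$ of norm at most one, and let $0<\delta\le1$. There exist full-rank density matrices $\rho_1,\rho_2$ of dimension $rd+r+2$ for which each of the following statements implies the next:
\begin{enumerate}[label=\roman*)]
\item some state $\omega$ has $\Tr[C_i\omega]\ge0$ for all $i$;
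\item some channel maps $(\rho_1,\rho_2)$ to $(p,q)$;
\item some state $\omega$ has $\Tr[C_i\omega]\ge-\delta$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:points} with $F=[r]$, $\eta=\delta/10$, and
\begin{align*}
(V_1,h_1)&=(-\id,-1-\eta),\qquad (V_r,h_r)=(\id,1-\eta),\\
(V_i,h_i)&=(C_i,-\eta)\qquad(1<i<r).
\end{align*}
If (i) holds, the constant chain $Y_i=\omega$ gives (ii). If (ii) holds, some chain has $\Tr Y_1\le1+2\eta$, $\Tr Y_r\ge1-2\eta$, and $\Tr[C_iY_i]\ge-2\eta$. Each $Y_i-Y_r$ is positive semidefinite with trace at most $4\eta$, so $\Tr[C_iY_r]\ge-6\eta$. Since $6\eta/(1-2\eta)\le\delta$, the state $\omega=Y_r/\Tr Y_r$ satisfies (iii).
\end{proof}

\subsection{Statistical morphisms}

The relation $\succ_\infty$ lies between two tractable relations. It follows from the existence of a channel, which is a semidefinite feasibility problem. It implies $\succ_2$, which can be checked to any given accuracy by evaluating the trace norms of Ref.~\cite{bg} on a one-dimensional grid. All three relations coincide for commuting pairs and for qubits. In general, the middle one is hard.

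\begin{theorem}\label{th:hard}
Given a simple graph with $N$ vertices and at least one edge, and an integer $0\le K\le N^2$, one can construct in polynomial time two pairs of full-rank density matrices with rational entries such that:
\begin{enumerate}[label=\roman*)]
\item $(\rho_1,\rho_2)\succ_{N+1}(\rho_1',\rho_2')$, so that in particular the Lorenz curves are ordered;
\item if every cut of the graph has at most $K$ edges, then $(\rho_1,\rho_2)\succ_\infty(\rho_1',\rho_2')$;
\item otherwise, there is a measurement $M'$ with $N+2$ outcomes such that every measurement $M$ with the same outcomes satisfies
\[
\max_{a=1,2}\tfrac12\|M(\rho_a)-M'(\rho_a')\|_1\ge N^{-c},
\]
where $c$ is an absolute constant.
\end{enumerate}
\end{theorem}

Deciding whether a simple graph has a cut with more than $K$ edges is NP-complete~\cite{gjs}. Hence deciding $\succ_\infty$ is coNP-hard, even under the promise (i) and with the gap in (iii). Unless $\mathrm{P}=\mathrm{NP}$, no set of inequalities that can be checked in polynomial time separates case (ii) from case (iii).

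We prove the theorem through three lemmas. For $A,B>0$ and a measurement $M$, let
\[
L_M(t)=\sum_z\big(\Tr[M_z(A-tB)]\big)_+ .
\]
For a finitely supported positive measure $\mu$ on $\mathbb{R}$, let
\[
U_\mu(A,B)=\sup_M\int L_M(t)\,d\mu(t).
\]
This is a measured $f$-divergence~\cite{matsumoto-f}. If $\mu$ has weights $w_a$ at points $\tau_1<\tau_2<\cdots$, then Eqs.~\eqref{eq:diff} and~\eqref{eq:np} give
\begin{equation}\label{eq:U}
U_\mu(A,B)=\max_{\text{chains}}\sum_aw_a\Tr[E_a(A-\tau_aB)].
\end{equation}
In particular, $U_\mu$ is additive under direct sums. The first lemma is a standard separation argument~\cite{matsumoto-rand,jencova}, in the form that we need.

\begin{lemma}\label{lem:sep}
Let $A,B,A',B'>0$ with $\Tr A=\Tr A'$ and $\Tr B=\Tr B'$. Suppose that $U_\mu(A,B)\ge U_\mu(A',B')$ for every $\mu$ with at most $k-1$ atoms. Then the pairs obtained by normalizing the four matrices satisfy $\succ_k$.
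\end{lemma}

\begin{proof}
As $M$ varies, the vectors $(\Tr[M_zA],\Tr[M_zB])_{z=1}^k$ form a compact convex set. It suffices to compare the support function of this set with that of the primed pair. Given a direction $(a_z,b_z)_{z=1}^k$, write
\[
\max_z(a_zs+b_z)=\alpha s+\beta+\int(s-t)_+\,d\mu(t),
\]
where $\mu$ has at most $k-1$ atoms. Each outcome of an arbitrary measurement can be assigned to its best index $z$. The support function in this direction therefore equals
\begin{multline*}
\sup_M\sum_x\max_z\Tr[M_x(a_zA+b_zB)]\\
=\alpha\Tr A+\beta\Tr B+U_\mu(A,B).
\end{multline*}
The same formula holds for the primed pair, and the claim follows.
\end{proof}

From now on $t_i=i+1$ for $0\le i\le r+1$. For $w\in[0,\infty)^r$, let $\mu_w$ have weight $w_i$ at $t_i$. Given two lists of Hermitian matrices $(V_i)$ and $(V_i')$ and real numbers $\ell_i$, put
\[
S(w)=\max_{\text{chains}}\sum_{i=1}^rw_i\Tr[V_iY_i],
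\]
define $S'$ in the same way from $(V_i')$, and let
\begin{equation}\label{eq:Psi}
\Psi(w)=S(w)-S'(w)+\sum_{i=1}^r\ell_iw_i .
\end{equation}
The second lemma produces two pairs whose comparison is governed by $\Psi$.

\begin{lemma}\label{lem:compare}
For every $\eta>0$ there exist positive definite pairs $(\hat A,\hat B)$ and $(\hat A',\hat B')$ with $\Tr\hat A=\Tr\hat A'$, $\Tr\hat B=\Tr\hat B'$, and $\hat A\le t_{r+1}\hat B$, for which the difference
\[
\cD(\mu)=U_\mu(\hat A,\hat B)-U_\mu(\hat A',\hat B')
\]
has the following properties:
\begin{enumerate}[label=\roman*)]
\item $|\cD(\mu_w)-\Psi(w)|\le2\eta\|w\|_1$ for all $w$;
\item for every $\mu$ there is a $w$, with no more nonzero entries than $\mu$ has atoms, such that $\cD(\mu)\ge\cD(\mu_w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{th:enc} to the two lists, obtaining $(A,B,c_i)$ and $(A',B',c_i')$. Let $b$ be the continuous piecewise linear function, with breakpoints among $t_0,\dots,t_{r+1}$, defined by
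\begin{align*}
b(t)&=\Tr[A'-tB']-\Tr[A-tB]&&(t\le t_0),\\
b(t_i)&=c_i'-c_i+\ell_i&&(i\in[r]),\\
b(t)&=0&&(t\ge t_{r+1}).
\end{align*}
Then $b(t)=\sum_{j=0}^{r+1}b_j(t_j-t)_+$, where $b_j$ is the jump of the slope at $t_j$. Let $\Gamma$ be the least integer with
\begin{equation}\label{eq:Gamma}
\Gamma>\Tr B+\Tr B'+\sum_j|b_j| .
\end{equation}

Call the $1\times1$ pair $(sm,m)$ a letter of slope $s$ and mass $m$. As a direct summand, it adds $m\int(s-t)_+\,d\mu(t)$ to $U_\mu$. We obtain $(\hat A,\hat B)$ from $(A,B)$ by appending one letter of each slope $t_j$, with mass $b_j+\Gamma$ for $j\in\{0,r+1\}$ and mass $b_j+2\Gamma$ otherwise. We obtain $(\hat A',\hat B')$ from $(A',B')$ by appending letters of slope $t_j+\frac12$ and mass $2\Gamma$, for $0\le j\le r$. All masses are positive.

The sum of $m(s-t)_+$ over the first set of letters, minus the sum over the second set, is $b(t)+\Gamma\Delta(t)$. Here $\Delta(t)$ is the distance from $t$ to the nearest $t_j$ when $t\in[t_0,t_{r+1}]$, and is zero otherwise. For $t\le t_0$ this gives $\Tr[\hat A-t\hat B]=\Tr[\hat A'-t\hat B']$, so the traces agree. It also gives
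\begin{equation}\label{eq:D}
\begin{split}
\cD(\mu)={}&U_\mu(A,B)-U_\mu(A',B')\\
&+\int(b+\Gamma\Delta)\,d\mu .
\end{split}
\end{equation}

By Eq.~\eqref{eq:U} and Theorem~\ref{th:enc}, $U_{\mu_w}(A,B)$ differs from $\sum_iw_ic_i+S(w)$ by at most $\eta\|w\|_1$, and likewise for the primed pair. Substituting this and the values $b(t_i)$ into Eq.~\eqref{eq:D} proves (i).

For (ii), note that $t_0\hat B\le\hat A\le t_{r+1}\hat B$, and that the same holds for the primed pair. For $t\notin(t_0,t_{r+1})$, the value $L_M(t)$ is therefore independent of $M$ and equal for the two enlarged pairs. Atoms at such points can be deleted without changing $\cD$.

Now move an atom of weight $m$ from a point $t\in(t_0,t_{r+1})$ to a nearest $t_j$. For the pair $(A,B)$, every function $L_M$ has Lipschitz constant at most $\Tr B$, and similarly for $(A',B')$. The terms of Eq.~\eqref{eq:D} not involving $\Gamma$ thus change by at most
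\[
m\Delta(t)\Big(\Tr B+\Tr B'+\sum_j|b_j|\Big),
\]
while the remaining term decreases by $m\Delta(t)\Gamma$. By Eq.~\eqref{eq:Gamma}, $\cD$ does not increase. Moving all atoms in this way, and deleting those that land on $t_0$ or $t_{r+1}$, proves (ii).
\end{proof}

The third lemma chooses $\Psi$. It uses the familiar expression of the maximum cut as the maximum of a convex function on a cube; a similar device underlies the hardness of the matrix cube problem~\cite{btn}. Put $r=N+1\ge3$ and label the vertices of the graph by $2,\dots,r$. Let $\mathcal{E}$ be the set of edges and $K^*$ the size of a maximum cut. Define
\begin{align}
\pi(w)&=\sum_{j=2}^r\big[(w_j-2w_1)_++(w_1-w_j)_+\big],\nonumber\\
\Psi(w)&=(K+\tfrac12)w_1+r^2\pi(w)-\sum_{\{i,j\}\in\mathcal{E}}|w_i-w_j| .\label{eq:cut}
\end{align}

\begin{lemma}\label{lem:cut}
The function~\eqref{eq:cut} has the form~\eqref{eq:Psi}, with diagonal integer matrices of size at most $r^2$ and norm at most $2r^2$, and with integers $2\ell_i$ of magnitude $O(r^3)$. Moreover:
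\begin{enumerate}[label=\roman*)]
\item if $K^*\le K$, or if $w$ has a zero entry, then $\Psi(w)\ge\|w\|_1/(4r)$;
\item if $K^*>K$, then $\Psi(w)\le-\frac12$ for some $w\in\{1,2\}^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i<j$ and $\alpha,\beta>0$, take the $1\times1$ matrices $V_i=-\alpha$ and $V_j=\beta$, with all others zero. They give $S(w)=(\beta w_j-\alpha w_i)_+$. Taking direct sums, we can therefore arrange that
\begin{align*}
S(w)&=r^2\sum_{j=2}^r\big[(w_j-2w_1)_++(w_j-w_1)_+\big],\\
S'(w)&=\sum_{\{i,j\}\in\mathcal{E},\;i<j}2(w_j-w_i)_+ .
\end{align*}
Since $(-x)_+=x_+-x$ and $|x|=2x_+-x$, the function $\Psi-S+S'$ is linear, with coefficients as stated.

The number $\pi(w)$ is the total displacement needed to bring $w_2,\dots,w_r$ into the interval $[w_1,2w_1]$. On the cube $[w_1,2w_1]^N$, the convex function $\sum_{\mathcal{E}}|w_i-w_j|$ attains its maximum at a vertex, and this maximum is $K^*w_1$. Every vertex of the graph has degree less than $r$, so
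\[
\Psi(w)\ge(K+\tfrac12-K^*)w_1+(r^2-r)\pi(w).
\]
If $K^*\le K$, this is at least $\frac12w_1+\pi(w)$. If $w$ has a zero entry, then $w_1\le\pi(w)$, and the same bound follows from $K^*\le r^2-r-1$. As $\|w\|_1\le2rw_1+\pi(w)$, we obtain (i).

For (ii), take $w_1=1$, and let $w_j$ equal $1$ or $2$ according to the side of a maximum cut that contains $j$. Then $\Psi(w)=K+\frac12-K^*\le-\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
Apply Lemma~\ref{lem:compare} to the data of Lemma~\ref{lem:cut}, with $\eta=1/(16r)$. Let $\rho_1,\rho_2,\rho_1',\rho_2'$ be $\hat A,\hat B,\hat A',\hat B'$ divided by their traces.

We first check the size of the construction. In Eq.~\eqref{eq:param} we have $g=1$, and we can take $1/\epsilon$ and $\Lambda$ to be integers of polynomial size in $r$, the same for both lists. The entries in Eq.~\eqref{eq:AB} and the numbers $c_i,c_i',b_j,\Gamma$ are then integer multiples of $\epsilon^2/2$ of polynomial magnitude, given by explicit formulas. The dimensions are $O(r^3)$. The four states are therefore rational and computable in polynomial time, and $Z=\Tr\hat B$ is polynomially bounded.

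In either case of Lemma~\ref{lem:cut}(i), Lemma~\ref{lem:compare}(i) gives
\[
\cD(\mu_w)\ge\frac{\|w\|_1}{4r}-\frac{\|w\|_1}{8r}\ge0 .
\]
By Lemma~\ref{lem:compare}(ii), $\cD(\mu)\ge0$ for every $\mu$ with at most $r-1$ atoms, and for every $\mu$ if $K^*\le K$. Lemma~\ref{lem:sep} now gives statements (i) and (ii).

If $K^*>K$, the vector $w$ of Lemma~\ref{lem:cut}(ii) has $\|w\|_1\le2r$, and hence $\cD(\mu_w)\le-\frac14$. Let $(E_i')$ be an optimal chain in Eq.~\eqref{eq:U} for $U_{\mu_w}(\hat A',\hat B')$, and let $M'$ be the associated measurement~\eqref{eq:diff}, with outcomes $0,\dots,r$. Suppose that $M$ reproduces both of its distributions within total variation distance $\delta$, and put $E_i=\sum_{j\ge i}M_j$. Since $\Tr\hat A\le(r+2)Z$ and $t_i\le r+2$,
\[
\Tr[E_i'(\hat A'-t_i\hat B')]-\Tr[E_i(\hat A-t_i\hat B)]\le2(r+2)Z\delta .
\]
Summing with the weights $w_i$ gives $\frac14\le4r(r+2)Z\delta$, which proves (iii).
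\end{proof}

\subsection{A common Gibbs state}

In the resource theory of athermality, one usually compares two states of the same system relative to a single Gibbs state. This restriction does not make the problem easier.

\begin{corollary}
Theorem~\ref{th:hard} remains true with the additional requirement that $\rho_2=\rho_2'$.
\end{corollary}

\begin{proof}
Before normalizing, replace the two pairs by
\[
(\hat A\oplus\hat B',\;\hat B\oplus\hat B')\quad\text{and}\quad(\hat B\oplus\hat A',\;\hat B\oplus\hat B').
\]
The added blocks $(\hat B',\hat B')$ and $(\hat B,\hat B)$ both contribute $Z\int(1-t)_+\,d\mu(t)$ to $U_\mu$, so $\cD$ is unchanged. The other conclusions of Lemma~\ref{lem:compare} still hold, and the proof of Theorem~\ref{th:hard} applies with $2Z$ in place of $Z$.
\end{proof}

The common reference state has full rank, so it is the Gibbs state of some Hamiltonian at nonzero temperature.

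\section{Discussion}

The criteria of Buscemi and Gour describe binary tests completely, and we have identified two limits to extending them. The one-point criterion for test-and-prepare channels has no extension that examines boundedly many vertices of the target at a time. In fact, joint attainability of these vertices obeys no combinatorial rule beyond closure under taking subsets. The one-parameter criteria for relative majorization have no polynomial-time counterpart for statistical morphisms, unless $\mathrm{P}=\mathrm{NP}$.

Our examples have growing dimension and small margins. We have not optimized the dimension in Theorem~\ref{th:univ}, and Theorem~\ref{th:hard} makes no claim at constant accuracy. We leave open which patterns of joint attainability occur in a given dimension, and whether it is also hard to decide the existence of a positive trace-preserving map between two pairs.

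\end{document}
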